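# On the limits of the design phase in a linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi (2025) bounds the bias of a regression run on a subsample by the product of model misspecification and covariate imbalance. We determine how small the choice of subsample can make this bias. With $n$ units, $p$ continuous controls and Hölder smoothness $q$, the least imbalance among subsamples of at least $k$ units has exact order $n^{-q/p}\varphi_q(k/n)^{1/p}$. Here $\varphi_q(t)$ is $t^q$ for $q\le1$, $t^{2-q}$ for $1<q<2$, $1/\log(e/t)$ for $q=2$, and $1$ for $q>2$. The least worst-case bias of a well-conditioned regression with a fixed specification has the same order. No smoothness of the propensity score is needed. We deduce the optimal trade-off between robustness and precision. We also show that, with one covariate constructed from the design, a regression gives a confidence interval whose order of length no design phase and no conditionally valid procedure can improve.

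> "For objective causal inference, design trumps analysis."
> (Title of Rubin, 2008)

## 1 Introduction

In the design phase of an observational study, a researcher discards units before looking at any outcome. Choi (2025) gave this practice a formal rationale. The main result of that paper is that, within any subsample $\mathcal S^*$, the regression estimand $\beta^*$ and the average effect $\tau^*$ on the retained treated units satisfy
$$|\beta^*-\tau^*|\le m\,c. \tag{1}$$
The factor $m$ measures misspecification. The factor $c$ measures covariate imbalance, for instance by the Wasserstein distance.

Inequality (1) does not say how much the design phase can accomplish. It is one-sided, its factor $m$ changes with the subsample, and it gives no information on which values of $c$ are attainable. Choi (2025, Section 6) suggests looking for the largest subsample that meets a given tolerance, and leaves the resulting trade-off open.

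In this paper, we replace (1) with matching upper and lower bounds for the best subsample of a given minimum size. Section 3 prepares the ground: with a misspecification measure common to all subsamples, imbalance is equivalent to worst-case bias. Section 4 contains the main result, Proposition 2. Among subsamples of at least $k$ out of $n$ units, the least imbalance and the least worst-case bias have order
$$
\Big(\frac{k}{n^2}\Big)^{q/p}\ \ (q\le1),\qquad
\Big(\frac{k^{2-q}}{n^2}\Big)^{1/p}\ \ (1<q<2),\qquad
\Big(\frac{1}{n^2\log(en/k)}\Big)^{1/p}\ \ (q=2),\qquad
n^{-q/p}\ \ (q>2).
$$
The return to discarding units is therefore not monotone in the smoothness $q$. It is greatest under a Lipschitz condition, logarithmic under a bound on second derivatives, and absent beyond that.

Section 5 turns to inference. We find the order of the shortest robust interval for a fixed specification. We then let the covariate function depend on the design, as Choi's framework permits, and obtain the shortest order attainable by any method.

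### 1.1 Related literature

This paper belongs to the literature on bias-aware conditional inference. That worst-case bias is a dual norm of imbalance is familiar from Kallus (2020) and Armstrong and Kolesár (2021). The latter show that root-$n$ conditional inference on the full-sample effect requires $q\ge p/2$. We let the estimand move with the subsample, so our lower bounds must hold for exponentially many estimands at once.

The object of Section 4 is the balance–sample size frontier of King, Lucas and Nielsen (2017); see also Zubizarreta, Paredes and Rosenbaum (2014). That work concerns computation. The rates we know of concern subsamples of size proportional to $n$. For the Wasserstein distance they are due to del Barrio and Matrán (2013). For the discrepancy over boxes, see Smirnov and Vershynin (2025) and Lei (2026). Cytrynbaum (2026) studies limits to balance when treatment can be assigned. To our knowledge, the frontier for $q>1$ and its transition at $q=2$ are new.

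Jin (2026) shows that optimal quadratic matching, which keeps every treated unit, has imbalance $o_P(n^{-1/2})$ for $q=2$ and $p\le3$, and that this can fail for $p\ge4$. Our lower bound shows that for $p\ge4$ it fails for every rule that keeps a fixed fraction of the sample.

Our constructions borrow several ideas. Keeping only unusually close pairs goes back at least to Robins et al. (2008); see also Gao and Han (2020). Lemma 3 adapts the partial coloring argument of Beck (1981) and Spencer (1985). The construction in Section 5.1 is a local form of bias-corrected matching (Abadie and Imbens, 2011), and uses the two-scale idea of Dobriban et al. (2026) and Hou and Li (2026). The exponent it yields is the formal limit of Hou and Li's, as the propensity score becomes rough and the effect becomes smooth. Our contribution in that part is the conditional lower bound, which is sharp up to a constant and covers every subsample.

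## 2 Framework

A sample $\mathcal S$ has $n$ units, each with an outcome $Y_i$, controls $X_i\in[0,1]^p$, and a treatment indicator $D_i$. We call $\{(X_i,D_i)\}_{i\in\mathcal S}$ the *design*, and write $f(x,d)=\mathbf E[Y\mid X=x,D=d]$.

**Assumption 1.** *The $(X_i,D_i)$ are i.i.d. with joint density $g(x,d)\le\bar g$. For some open cube $Q_0$, $g\ge\underline g>0$ on $Q_0\times\{0,1\}$.*

Overlap is thus needed only on one cube, and $g$ need not be continuous.

A subsample $\mathcal S^*\subseteq\mathcal S$ is chosen from the design. Its treated and untreated parts $\mathcal S^{*1}$ and $\mathcal S^{*0}$ are nonempty, and $\mathbb G^{*d}$ is the empirical distribution of the controls in $\mathcal S^{*d}$. The researcher fits
$$Y=\alpha+\beta D+s(X)'\gamma+E$$
by least squares on $\mathcal S^*$, with regressors of full rank. The coefficient on $D$ is $\hat\beta^*=\sum_i w_iY_i$, where $w$ depends only on the design. Her estimand and her parameter of interest are
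$$\beta^*=\sum_{i\in\mathcal S^*}w_if(X_i,D_i),\qquad \tau^*=\int\big(f(x,1)-f(x,0)\big)\,\mathbb G^{*1}(dx).$$

Fix $q>0$ and let $r=\lceil q\rceil-1$. For $h:\mathbb R^p\to\mathbb R$ and a signed measure $\nu$, define
$$
\|h\|_q=\max_{|\iota|\le r}\|\partial^\iota h\|_\infty\ \vee\ \max_{|\iota|=r}\sup_{x\ne y}\frac{|\partial^\iota h(x)-\partial^\iota h(y)|}{\|x-y\|^{q-r}},
\qquad
\|\nu\|_{-q}=\sup_{\|h\|_q\le1}\Big|\int h\,d\nu\Big|.
$$
Let $\mathcal F(m)=\{f:\max_d\|f(\cdot,d)\|_q\le m\}$. The *imbalance* and the *worst-case bias* are
$$c(\mathcal S^*)=\|\mathbb G^{*1}-\mathbb G^{*0}\|_{-q},\qquad b(\mathcal S^*,s)=\sup_{f\in\mathcal F(1)}|\beta^*-\tau^*|.$$
Both are statistics of the design. The supremum is taken with the design held fixed, as conditional inference requires; compare Assumption 5 of Choi (2025). For $q=1$, $c$ is within a factor $\sqrt p$ of the Wasserstein imbalance in Corollary 2 of that paper.

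We write $C$, $\lesssim$ and $\asymp$ for constants and bounds that do not depend on $n$, $k$, the design or the subsample.

**Example 1.** Let $p=1$ and $0<\delta<L\le1/2$. Place treated units at $0$ and $L+\delta$, and untreated units at $\delta$ and $L$. The Wasserstein imbalance is $\delta$. However,
$$\int h\,d(\mathbb G^{*1}-\mathbb G^{*0})=\frac12\int_0^\delta\big(h'(L+x)-h'(x)\big)\,dx,$$
so $c\le\delta L^{q-1}/2$ when $1<q\le2$. The two matching errors point in opposite directions and partly cancel. ∎

## 3 Bias bound

We begin with a specification chosen in advance.

**Assumption 2.** *The function $s$ depends neither on $n$ nor on the design. Its components have finite $\|\cdot\|_q$ norm and, together with the constant, are linearly independent on $Q_0$.*

This covers polynomial regressors, cut off outside $[0,1]^p$, and the regression without covariates. Call $\mathcal S^*$ *$\lambda$-regular*, for $\lambda>0$, if
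$$\frac1{|\mathcal S^*|}\sum_{i\in\mathcal S^{*d}}(1,s(X_i)')'(1,s(X_i)')\succeq\lambda I\quad\text{for }d=0,1.$$
This is the eigenvalue condition in Choi's Assumption 8, imposed within each group. With $l_\theta(x,d)=\alpha+\beta d+s(x)'\gamma$, let
$$m_f=\inf_\theta\max_d\|f(\cdot,d)-l_\theta(\cdot,d)\|_q.$$
This distance from $f$ to the model does not involve the subsample.

**Proposition 1.** *Suppose that Assumption 2 holds. Then $b(\mathcal S^*,s)$ is the smallest number $b$ such that $|\beta^*-\tau^*|\le m_f\,b$ whenever $m_f<\infty$. There is a constant $C=C(s,q,\lambda)$ such that every $\lambda$-regular subsample satisfies*
$$C^{-1}c(\mathcal S^*)\le b(\mathcal S^*,s)\le C\,c(\mathcal S^*).$$

Among regular subsamples, balance is therefore necessary as well as sufficient for robustness.

## 4 Balance frontier

For $0<t\le1$, define
$$
\varphi_q(t)=\begin{cases}t^q,&q\le1,\\ t^{2-q},&1<q<2,\\ 1/\log(e/t),&q=2,\\ 1,&q>2,\end{cases}
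\qquad\qquad \epsilon_n(k)=n^{-q/p}\varphi_q(k/n)^{1/p}.
$$
The following is our main result.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold. There are positive constants $\underline c,\bar c,t_0,\lambda_0$ with the following properties.*

*(i) For all $2\le k\le n$, with probability at least $1-2^{1-k}$, every subsample of at least $k$ units has $c(\mathcal S^*)\ge\underline c\,\epsilon_n(k)$.*

*(ii) If $k=k_n\to\infty$ and $k\le t_0n$, then, with probability tending to one, some $\lambda_0$-regular subsample of at least $k$ units has $c(\mathcal S^*)\le\bar c\,\epsilon_n(k)$.*

*Consequently, for such $k$ and any fixed $\lambda\in(0,\lambda_0]$, with probability tending to one,*
$$
\min_{|\mathcal S^*|\ge k}c(\mathcal S^*)\ \asymp\ \min_{\substack{|\mathcal S^*|\ge k\\ \lambda\text{-regular}}}\ \sup_{f\in\mathcal F(1)}|\beta^*-\tau^*|\ \asymp\ \epsilon_n(k). \tag{2}
$$

Part (i) places no restriction on the selection rule, on the ratio of treated to untreated units, or on where the retained units lie.

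Inverting (2) gives the size of the largest subsample that meets a tolerance. Suppose, for instance, that $n^2\epsilon^p\to\infty$ and $n\epsilon^p\to0$. Then the largest subsample with Wasserstein imbalance at most $\epsilon$ has size of order $n^2\epsilon^p$.

**Example 1 (continued).** The example suggests where the rates come from. In $p$ dimensions, the $k$ closest treated–untreated pairs have gaps of order $\delta=(k/n^2)^{1/p}$. Neighboring pairs are about $L=k^{-1/p}$ apart. For $q\le1$, the rate is $\delta^q$. For $1<q<2$, it is $\delta L^{q-1}$: keeping fewer pairs shortens the gaps, but moves apart the pairs that must cancel. At $q=2$, the two effects offset each other. Cancellation is then equally available on each of about $\log(n/k)$ spatial scales, and the proof uses all of them. ∎

## 5 Role of the design phase

Section 5.1 shows that the frontier moves when the covariate function is also chosen from the design. Section 5.2 compares the confidence intervals available in the two cases.

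### 5.1 Covariates constructed from the design

Assumption 4 of Choi (2025) allows $s$ to depend on the design. Define
$$\tilde\epsilon_n(k)=n^{-q/p}(k/n)^{(q\wedge1)/p}.$$

**Proposition 3.** *Suppose that Assumption 1 holds.*

*(i) Let $p\ge2$ or $q<2$. For each $\eta>0$ there is $\underline c>0$ such that, for all $1\le k\le n$, the following holds with probability at least $1-\eta$. Every subsample with at least $k$ treated units, and every covariate function $s$ of any dimension, satisfy $b(\mathcal S^*,s)\ge\underline c\,\tilde\epsilon_n(k)$.*

*(ii) There is $t_0>0$ such that, if $k\to\infty$ and $k\le t_0n$, the following holds with probability tending to one. Some subsample with $k$ treated units, and some $s$ of dimension at most one, satisfy $b(\mathcal S^*,s)\lesssim\tilde\epsilon_n(k)$ and $\|w\|^2\lesssim1/k$.*

For $q\le1$, constructed covariates do not improve the rate. For $q>1$ and $k=o(n)$, they do.

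### 5.2 Inference for the selected subsample

**Assumption 3.** *Given the design, the errors $Y_i-f(X_i,D_i)$ are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$ known.*

Fix $m>0$. The interval $\hat\beta^*\pm\chi$, where
$$\chi(\mathcal S^*,s)=m\,b(\mathcal S^*,s)+1.96\,\sigma\|w\|,$$
covers $\tau^*$ with conditional probability at least $0.95$ for every $f\in\mathcal F(m)$. Minimizing $\chi$ does not affect coverage, because $\chi$ does not involve outcomes. If the errors are only uncorrelated with variances at most $\sigma^2$, Chebyshev's inequality gives the same guarantee with $\sqrt{20}$ in place of $1.96$.

We express the results through two effective sample sizes. If $q\ge p/2$, let $K_n=\tilde K_n=n$. If $q<p/2$, define them as follows.

| Smoothness | $K_n$ (fixed $s$) | $\tilde K_n$ (constructed $s$) |
|---|---|---|
| $q\le1$ | $n^{4q/(p+2q)}$ | $n^{4q/(p+2q)}$ |
| $1<q<2$ | $n^{4/(p+4-2q)}$ | $n^{(2q+2)/(p+2)}$ |
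| $q=2$ | $n^{4/p}(\log n)^{2/p}$ | $n^{6/(p+2)}$ |
| $q>2$ | $n^{2q/p}$ | $n^{(2q+2)/(p+2)}$ |

**Proposition 4.** *Suppose that Assumptions 1 and 3 hold.*

*(i) Under Assumption 2, for fixed $\lambda\in(0,\lambda_0]$, the minimum of $\chi$ over $\lambda$-regular subsamples is $\asymp K_n^{-1/2}$ with probability tending to one.*

*(ii) With probability tending to one, some subsample and some $s$ of dimension at most one give $\chi\lesssim\tilde K_n^{-1/2}$.*

*(iii) For each $\eta>0$ there is $\underline c>0$ such that the following holds with probability at least $1-\eta$. Take any subsample, and any interval for $\tau^*$ that has conditional coverage at least $0.95$ on $\mathcal F(m)$. The interval may use all $n$ outcomes. Its conditional expected length at $f=0$ is at least $\underline c\,\tilde K_n^{-1/2}$.*

Suppose that $q<p/2$. By Proposition 3(i), a regression that keeps all treated units has worst-case bias at least of order $n^{-q/p}$. With a fixed specification, the design phase improves on this rate exactly when $q\le2$. It attains the best rate of any method exactly when $q\le1$.

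**Example 2.** Let $p=6$. For $q=1$, keeping all treated units forces a length of order at least $n^{-1/6}$. Keeping about $\sqrt n$ well-chosen units gives $n^{-1/4}$, which is optimal. For $q=2$, the first figure is $n^{-1/3}$. Selection alone gives $n^{-1/3}(\log n)^{-1/6}$, and one constructed covariate gives the optimal $n^{-3/8}$. ∎

## 6 Conclusion

We have found the exact order of the bias that remains after the best design phase, for every dimension and smoothness. The gains come from changing the estimand to the effect on the retained treated units, and they do not carry over to the full-sample effect without further assumptions. Two questions remain open here: the leading constants, and whether the frontier (2) can be reached in polynomial time for every $q$.

## Appendix A. Proofs

Symbols introduced in a proof are local to it. We write $\boldsymbol\delta_x$ for a point mass. We fix a smooth function $\psi$ that equals one on $\{\|x\|\le1/8\}$ and vanishes outside $\{\|x\|\le1/4\}$. Three elementary facts are used throughout.

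- If $\|h\|_q\le1$, the remainder of the degree-$r$ Taylor expansion of $h$ at $z$ is at most $C\|x-z\|^q$. For $q>1$, its gradient is at most $C\|x-z\|^{q-1}$.
- If $0<\ell\le1$, then $\|\ell^qh((\cdot-z)/\ell)\|_q\le\|h\|_q$.
- If each point lies in the supports of at most $J$ of the functions $h_i$, then $\|\sum_ih_i\|_q\le2J\max_i\|h_i\|_q$.

### A.1 Proof of Proposition 1

The difference $\beta^*-\tau^*$ is linear in $f$ and vanishes at each $l_\theta$. This gives $|\beta^*-\tau^*|\le m_fb$. No smaller constant works, because $m_f\le1$ on $\mathcal F(1)$.

Let $\mu=\mathbb G^{*1}-\mathbb G^{*0}$, $\Delta=\int s\,d\mu$, and $\tilde s_i=s(X_i)-\int s\,d\mathbb G^{*D_i}$. Put
$$V_d=\frac1{|\mathcal S^*|}\sum_{i\in\mathcal S^{*d}}\tilde s_i\tilde s_i',\qquad V=V_0+V_1.$$
Regularity gives $V_d\succeq\lambda I$. The normal equations give
$$\beta^*-\tau^*=\int f(\cdot,0)\,d\mu-\gamma'\Delta,\qquad \gamma=V^{-1}\frac1{|\mathcal S^*|}\sum_{i\in\mathcal S^*}\tilde s_if(X_i,D_i), \tag{3}$$
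which is the representation in Proposition 1 of Choi (2025). On $\mathcal F(1)$ we have $\|\gamma\|\le C$. Also $\|\Delta\|\le Cc$. Hence $b\le Cc$.

For the converse, we first show that $\|\Delta\|\le Cb$. If $\Delta\ne0$, take $f(\cdot,0)=0$ and $f(\cdot,1)=s(\cdot)'V_1^{-1}V\Delta/\|\Delta\|$. This $f$ lies in $\mathcal F(C)$ and has $\gamma=\Delta/\|\Delta\|$, so its bias is $\|\Delta\|$. Next take $f(\cdot,0)=h$ with $\|h\|_q\le1$, and $f(\cdot,1)=0$. Then (3) yields $|\int h\,d\mu|\le b+C\|\Delta\|\le Cb$. ∎

### A.2 Proof of Proposition 2(i)

We bound the volume of well-balanced configurations sharply enough to allow a union bound over all subsamples. For $R\ge1$, let
$$\Lambda(R)=1+\int_1^Ru^{-(q-1)_+}\,du.$$

**Lemma 1.** *Let $N\ge2$, let $a_1,\dots,a_N$ be real numbers with $|a_i|\ge1$, and let $\rho>0$ satisfy $R:=1/(N\rho^p)\ge1$. The set*
$$E=\Big\{x\in([0,1]^p)^N:\ \Big\|\sum_ia_i\boldsymbol\delta_{x_i}\Big\|_{-q}\le N\rho^q\Big\}$$
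*has volume at most $(CN\rho^p)^N\Lambda(R)^{N/2}$, where $C=C(p,q)$.*

*Proof.* Let $H=N^{-1/p}$ and $\mathcal Z=\rho\mathbb Z^p\cap[0,1]^p$. Then $H/\rho=R^{1/p}$ and $|\mathcal Z|\le2^pNR$. For $z\in\mathcal Z^N$, let $P_z$ make the $x_i$ independent and uniform on $z_i+[0,\rho)^p$. We have
$$\operatorname{Vol}(E)\le\rho^{pN}\sum_zP_z(E).$$

*Step 1: a spanning tree.* Fix $z$. Order the pairs $\{i,i'\}$ by $\|z_i-z_{i'}\|$, breaking ties in a fixed way. We proceed in rounds, as in Borůvka's spanning tree algorithm, starting from $I_1=\{1,\dots,N\}$.

If $|I_j|\ge2$, let each member of $I_j$ point to its nearest neighbor in $I_j$. All cycles of this graph have length two. Let $I_{j+1}$ consist of the smaller index of each cycle. Each $i\in I_j\setminus I_{j+1}$ receives the round $j_i=j$, its nearest neighbor as parent, and the length
$$\ell_i=H\wedge\|z_i-z_{\mathrm{parent}(i)}\|.$$
When $|I_j|=1$, the remaining index receives round $j$, no parent, and length $H$.

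The parent links form a tree. Since $|I_{j+1}|\le|I_j|/2$, at most $N/2$ indices have $j_i\ge2$, and $\sum_ij_i=\sum_j|I_j|\le2N$. Moreover, $\|z_i-z_{i'}\|\ge\ell_i$ whenever $i'\ne i$ and $j_{i'}\ge j_i$.

*Step 2: test functions.* Call $i$ active if $\ell_i\ge8\sqrt p\,\rho$. For active $i$, let $\psi_i=\psi((\cdot-z_i)/\ell_i)$. Then $\psi_i(x_i)=1$, and $\psi_i(x_{i'})=0$ if $i'\ne i$ and $j_{i'}\ge j_i$. Within one round, the $\psi_i$ have disjoint supports.

Write $\nu=\sum_ia_i\boldsymbol\delta_{x_i}$. Test $\nu$ against the sum of $\operatorname{sgn}(a_i)\ell_i^q\psi_i$ over the active indices of round one. This function has norm at most $C$. Inactive indices have bounded $\ell_i/\rho$, so $P_z(E)=0$ unless
$$\sum_{i:\,j_i=1}(\ell_i/\rho)^q\le CN. \tag{4}$$

When $q>1$, the later rounds give further constraints. For active $i$ with $j_i\ge2$, put
$$T_i=2^{-j_i}\ell_i^{q-1}\int(x-z_i)\psi_i(x)\,\nu(dx)\in\mathbb R^p.$$
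For any sign vectors $e_i\in\{\pm1\}^p$, the function $\sum_i2^{-j_i}\ell_i^{q-1}e_i'(x-z_i)\psi_i(x)$ has norm at most $C\sum_j2^{-j}\le C$. Thus $\sum_i|T_i|_1\le CN\rho^q$ on $E$, where $|\cdot|_1$ is the $\ell^1$ norm. It follows that
$$P_z(E)\le e^{CN}\,\mathbf E_z\prod_i\exp(-|T_i|_1/\rho^q).$$

Now $T_i$ equals $2^{-j_i}\ell_i^{q-1}a_i(x_i-z_i)$ plus a function of the points of earlier rounds. Given those points, the $T_i$ of one round are independent. Since $x_i$ has density at most $\rho^{-p}$, the conditional expectation of the $i$th factor is at most
$$\rho^{-p}\big(2\rho^q\,2^{j_i}\ell_i^{1-q}\big)^p=2^{p(1+j_i)}(\ell_i/\rho)^{-p(q-1)}.$$
Integrate out the rounds from last to first, and use $\sum_ij_i\le2N$ and (4). For every $q>0$, we obtain
$$P_z(E)\le C^N\prod_{j_i=1}\omega_1(\ell_i/\rho)\prod_{j_i\ge2}\omega_2(\ell_i/\rho), \tag{5}$$
where $\omega_1(u)=e^{-u^q}$ and $\omega_2(u)=(1+u)^{-p(q-1)_+}$. The factors of inactive indices are bounded below, so including them only changes $C$.

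*Step 3: summation.* Give index $i$ type 1 if $j_i=1$, and type 2 otherwise. Call it free if $\ell_i=H$. The *record* of $z$ lists the types, the free indices, and the parents of the other indices. These parent links form a forest whose roots are the free indices.

Fix a record that occurs. Sum (5) over the $z$ with this record, eliminating leaves first.

- An index of type $l$ that is not free contributes at most $\sum_{v\in\mathbb Z^p,\ \|v\|<R^{1/p}}\omega_l(\|v\|)$. This is at most $C$ for type 1, and at most $C\Lambda(R)$ for type 2.
- A free index of type $l$ contributes at most $2^pNR\,\omega_l(R^{1/p})$. This is at most $CN$ for type 1. It is at most $CN\Lambda(R)$ for type 2, because $R^{1-(q-1)_+}\le\Lambda(R)$.

At most $N/2$ indices have type 2. A record with $N_0$ free indices therefore contributes at most $C^NN^{N_0}\Lambda(R)^{N/2}$. There are at most $4^NN^{N-N_0}$ such records. Summing over $N_0$ proves the lemma. ∎

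Fix $2\le N\le n$. Let $t=N/n$, and define $\rho$ by $\rho^q=\underline c\,\epsilon_n(N)$, where $\underline c\le1$. Put $\eta=\underline c^{\,p/q}$ and $\zeta=n\rho^p=\eta\,\varphi_q(t)^{1/q}$. Then $R=1/(t\zeta)\ge1$.

There are at most $(en/N)^N$ index sets of size $N$, and at most $2^N$ treatment patterns on each. Apply Lemma 1 with $a_i=(2D_i-1)N/|\mathcal S^{*D_i}|$, and use $g\le\bar g$. This gives
$$\Pr\big[\text{some }\mathcal S^*\text{ of size }N\text{ has }c(\mathcal S^*)\le\rho^q\big]\le\big(C\zeta^2\Lambda(R)\big)^{N/2}.$$
With $L=\log(e/t)$,
$$
\zeta^2\Lambda(R)\le\begin{cases}
\zeta/t=\eta,&q\le1,\\
C\zeta^qt^{q-2}=C\eta^q,&1<q<2,\\
\eta^2L^{-1}\big(L+\tfrac12\log L+\log\tfrac1\eta\big)\le\eta^2\big(2+\log\tfrac1\eta\big),&q=2,\\
C\eta^2,&q>2.
\end{cases}
$$
For small $\underline c$, the probability is thus at most $2^{-N}$, uniformly in $n$ and $N$. Sum over $N\ge k$, and use that $\epsilon_n$ is nondecreasing. ∎

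### A.3 Proof of Proposition 2(ii)

The assertion concerns only the design, so the proof may use auxiliary randomization and knowledge of $g$.

Extend the sample to an infinite i.i.d. sequence, and take its first $N\sim\mathrm{Poisson}(n/2)$ units. Keep each one that lies in $Q_0$ with probability $\underline g/g(X_i,D_i)$. The kept treated and untreated points form independent Poisson processes on $Q_0$, each of intensity $\kappa=n\underline g/2$. Since $\Pr[N\le n]\to1$, it suffices to find the subsample among these points.

A *pair* $(x,y)$ consists of a treated point $x$ and an untreated point $y$. Its *displacement* is $x-y$.

The first lemma is a standard entropy estimate, which we prove for completeness.

**Lemma 2.** *For $M>0$, the signed measures on $[0,1]^p$ of total variation at most one can be partitioned into at most $e^M$ sets of $\|\cdot\|_{-q}$-diameter at most $CM^{-q/p}$.*

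*Proof.* Let $A_j(\nu)$ be the vector of moments $\int_Q(2^j(x-z_Q))^\iota\,d\nu$. Here $|\iota|\le r$, and $Q$ runs over the dyadic cubes of side $2^{-j}$, with centers $z_Q$. This vector has dimension at most $C2^{jp}$ and $\ell^1$ norm at most $C$. Telescoping the piecewise Taylor polynomials of a test function gives, for $J\ge0$,
$$\|\nu-\nu'\|_{-q}\le C\sum_{j=0}^J2^{-jq}|A_j(\nu)-A_j(\nu')|_1+C2^{-Jq}.$$
Partition the range of each $A_j$ into sets of $\ell^1$ diameter $2^{-(J-j)(q+1)}$. By the volume bound on covering numbers, the logarithm of the number of joint classes is at most
$$C\sum_{j\le J}2^{jp}(1+J-j)\le C_12^{Jp}.$$
Each class has diameter at most $C2^{-Jq}$. Take the largest $J\ge0$ with $C_12^{Jp}\le M$. If there is none, a single class suffices. ∎

**Lemma 3.** *Fix $z_1,\dots,z_M\in[0,1]^p$ and $v_1,\dots,v_M\in[-1,1]^p$, and let $\xi_i$ be independent uniform signs. With probability at least $1-e^{-M/16}$, there is an index set $I$ with $|I|\ge M/4$ and*
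$$\Big\|\sum_{i\in I}\xi_iv_{il}\,\boldsymbol\delta_{z_i}\Big\|_{-q}\le CM^{1-q/p}\quad\text{for }l=1,\dots,p.$$

*Proof.* Apply Lemma 2, with $M/(16p)$ in place of $M$, to each of the $p$ measures $M^{-1}\sum_i\xi_iv_{il}\boldsymbol\delta_{z_i}$. This divides $\{\pm1\}^M$ into at most $e^{M/16}$ classes. The classes of probability at most $e^{-M/8}$ have total probability at most $e^{-M/16}$.

Suppose that $\xi$ lies in one of the other classes. By Hoeffding's inequality, a Hamming ball of radius $M/4$ has probability at most $e^{-M/8}$. The class therefore contains some $\xi'$ that differs from $\xi$ on a set $I$ with $|I|>M/4$. Finally, $\xi_i-\xi_i'$ equals $2\xi_i$ on $I$ and zero elsewhere. ∎

**Lemma 4.** *Consider a cube in $Q_0$ of side $L$. Let $\delta\le L/4$ and $\pi:=\kappa^2L^p\delta^p/2\le1/50$. Some randomized rule, using only the points in the cube, returns a pair with probability $\pi$. Given that it does, the displacement is uniform on $[-\delta,\delta]^p$.*

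*Proof.* Call a pair a candidate if $x$ lies in the concentric cube $Q'$ of side $L/2$ and $x-y\in[-\delta,\delta]^p$. The expected number of candidates is $2\pi$.

The Mecke equation (Last and Penrose, 2017, Chapter 4) states that the expectation of a sum over pairs equals the integral, against $\kappa^2dx\,dy$, of the expected summand after $x$ and $y$ are added to the processes. On the event that there is exactly one candidate, its displacement thus has subdensity
$$\kappa^2\int_{Q'}\Pr[\text{no other candidate exists after adding }x\text{ and }x-v]\,dx$$
at $v\in[-\delta,\delta]^p$. The probability inside is at least
$$1-2\pi-2\kappa(2\delta)^p\ge1-2\pi-2\sqrt{2\pi}\ge1/2.$$
So the subdensity is at least $\pi/(2\delta)^p$. Rejection sampling lowers it to this constant. ∎

**Lemma 5.** *Fix a cube $Q\subseteq Q_0$, and let $k\to\infty$ with $k\le t_0n$, where $t_0$ is small. There is a nonrandom $k'\ge k$, depending on $Q$ only through its side, such that the following holds with probability tending to one. The cube contains between $k'$ and $32k'$ disjoint pairs whose union has imbalance at most $C\epsilon_n(k)$.*

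*Proof.* *Step 1: $q>2$.* With probability tending to one, the number $M$ of points in $Q$ lies between $\kappa\operatorname{Vol}(Q)$ and $3\kappa\operatorname{Vol}(Q)$. Given their positions, the signs $2D_i-1$ are independent and uniform. Lemma 3 gives $|I|\ge M/4$ and
$$\Big\|\sum_{i\in I}(2D_i-1)\boldsymbol\delta_{X_i}\Big\|_{-q}\le CM^{1-q/p}.$$
Testing against $h=1$ shows that the two group sizes differ by at most $CM^{1-q/p}=o(M)$. Deleting the excess at most doubles the bound. The remaining points form between $M/9$ and $M/2$ pairs, with imbalance at most $Cn^{-q/p}$. Take $k'=\kappa\operatorname{Vol}(Q)/9$.

*Step 2: close pairs, for $q<2$.* Let $\pi_*\le1/50$ be the constant chosen in Step 3, which depends only on $p$. Tile $Q$ with $K$ equal cubes, called cells, where $16k/\pi_*\le K\le Ck$. Their side is $H\asymp k^{-1/p}$.

Define $\delta$ by $\kappa^2H^p\delta^p=2\pi_*$. Then $\delta\asymp(k/n^2)^{1/p}$, and $\delta\le H/4$ for small $t_0$. Apply Lemma 4 in each cell.

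If $q\le1$, keep all returned pairs. With probability tending to one, their number lies in $[K\pi_*/2,2K\pi_*]$. Their imbalance is at most $C\delta^q\asymp\epsilon_n(k)$. This settles the case, with $k'=K\pi_*/2$.

If $1<q<2$, then $\delta H^{q-1}\asymp\epsilon_n(k)$. The following property holds with $u=1$, by the mean value theorem.

> **(B)** Each cell independently returns, with probability $\pi_*$, a *block* of $u\ge1$ disjoint pairs with total displacement $v\in[-\delta,\delta]^p$. The law of $(u,v)$ is the same in all cells and is invariant under $v\mapsto-v$. If $z$ is the center of the cell and $\|h\|_q\le1$, then
> $$\Big|\sum_{(x,y)}\big(h(x)-h(y)\big)-\nabla h(z)'v\Big|\le Cu\,\delta H^{q-1}.$$

*Step 3: property (B) for $q=2$, with $\delta H\asymp\epsilon_n(k)$.* Replacing $k$ by $k\vee\lceil n^{2/3}\rceil$ changes $\epsilon_n(k)$ by a bounded factor. So assume that $k\ge n^{2/3}$, and take cells as in Step 2.

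Let $\varepsilon=A\epsilon_n(k)$, with $A$ chosen below. Let $J$ be the largest integer with $4^{-J}H\ge2\sqrt\varepsilon$. For $0\le j\le J$, divide each cell into level-$j$ cubes of side $L_j=4^{j-J}H$. Put $\delta_j=\varepsilon/L_j$ and $B_j=[-\delta_j,\delta_j]^p$.

We show by induction that each level-$j$ cube can independently return a block with a probability $\pi_j$, specified below, such that:

- the total displacement $v$ is uniform on $B_j$;
- the law of $(u,v)$ is invariant under $v\mapsto-v$;
- the block has an anchor $z$ in the cube such that, for all $\|h\|_q\le1$,
$$\Big|\sum_{(x,y)}\big(h(x)-h(y)\big)-\nabla h(z)'v\Big|\le4p^{3/2}\varepsilon\,(2u-1). \tag{6}$$

At level zero, $\delta_0\le L_0/4$. Lemma 4 applies with $\pi_0=\kappa^2\varepsilon^p/2$, provided that $\pi_0\le\pi_*$. Take the center of the cube as the anchor. The left side of (6) is then at most $p^{3/2}L_0\delta_0=p^{3/2}\varepsilon$.

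A level-$(j+1)$ cube has $P=4^p$ children, listed in a fixed order. It proposes a block by the following rule.

- If exactly one child returns a block, propose it if its displacement lies in $B_{j+1}$.
- If exactly two do, let $v_1,v_2$ be their displacements. Propose the first block if $v_1\in B_{j+1}$. Failing that, propose the second if $v_2\in B_{j+1}$. Failing that, propose their union if $v_1+v_2\in B_{j+1}$.
- In all other cases, propose nothing.

A block that is passed on keeps its anchor. A union takes the anchor of its first block, which adds an error of at most $p^{3/2}L_{j+1}\delta_j=4p^{3/2}\varepsilon$. So (6) is preserved.

Consider the subdensity of the proposed displacement at $v\in B_{j+1}=B_j/4$, relative to the uniform law on $B_j$. Given one returning child, it equals $1$. Given two, it equals
$$1+(1-4^{-p})+\Pr\big[v_1\notin B_{j+1},\ v-v_1\in B_j\setminus B_{j+1}\big].$$
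Since $\Pr[v-v_1\in B_j]\ge(7/8)^p$, this is at least $2+\vartheta$, where
$$\vartheta=(7/8)^p-3\cdot4^{-p}>0.$$
Rejection sampling can therefore make the displacement uniform on $B_{j+1}$, with any total probability up to
$$\pi_j(1-\pi_j)^{P-1}+\Big(1+\frac\vartheta2\Big)(P-1)\pi_j^2(1-\pi_j)^{P-2}=\pi_j+\frac\vartheta2(P-1)\pi_j^2+O(\pi_j^3).$$
As $P-1\ge3$, we can choose $\pi_*=\pi_*(p)\le1/50$ so that this is at least $\pi_j+\vartheta\pi_j^2$ whenever $\pi_j\le\pi_*$. Set
$$\pi_{j+1}=(\pi_j+\vartheta\pi_j^2)\wedge\pi_*.$$
The proposal rule is unchanged when all displacements change sign, and so the rejection probability is even in $v$. Hence the symmetry of $(u,v)$ is preserved, which completes the induction.

As long as $\pi_{j+1}<\pi_*$, we have $1/\pi_{j+1}\le1/\pi_j-\vartheta/2$. Thus $\pi_J=\pi_*$ if $J\pi_0\ge2/\vartheta$. Now
$$\pi_0=\frac{\underline g^2A^p}{8\log(en/k)}.$$
If $\pi_0\le\pi_*$, then $H/\sqrt\varepsilon\ge H\kappa^{1/p}\gtrsim(n/k)^{1/p}$. For small $t_0$, this gives $J\gtrsim\log(en/k)$, with a constant free of $A$. So $J\pi_0\gtrsim A^p$. Choose $A$ large enough that $J\pi_0\ge2/\vartheta$, and then $t_0$ small enough that $\pi_0\le\pi_*$.

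At level $J$, move the anchor to the center of the cell, at a cost of $C\varepsilon$. This proves (B) with $\delta=\delta_J=\varepsilon/H$. We also have $u\le4^{pJ}\lesssim(n/k)\sqrt{\log n}=o(K)$.

*Step 4: cancellation across cells, for $1<q\le2$.* Since $\sum_{l\ge0}2^{-l-1}=1$, there is an $l\ge0$ such that a cell returns a block with $2^l\le u<2^{l+1}$ with probability $\pi'\ge2^{-l-1}\pi_*$. Retain only these blocks, and let $M$ be their number. Since $2^l=o(K)$, we have $K\pi'\to\infty$. Hence $K\pi'/2\le M\le2K\pi'$ with probability tending to one.

Condition on which cells are retained. By symmetry, we can write their displacements as $v_i=\xi_i\tilde v_i$, with uniform signs $\xi_i$ independent of each other and of the $\tilde v_i$. Apply Lemma 3, with smoothness $q-1$, to the cell centers $z_i$ and the vectors $\tilde v_i/\delta$. With probability tending to one, some set $I$ of at least $M/4$ blocks satisfies
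$$\Big|\sum_{i\in I}\nabla h(z_i)'v_i\Big|\le C\delta M^{1-(q-1)/p}\quad\text{for all }\|h\|_q\le1.$$
These blocks contain between $2^lM/4$ and $2^{l+1}M$ pairs. That range lies in $[k',32k']$ for $k'=2^lK\pi'/8\ge k$. By (B), the imbalance of their union is at most
$$C\delta H^{q-1}+C\delta\,2^{-l}M^{-(q-1)/p}.$$
Since $M\gtrsim2^{-l}H^{-p}$ and $(q-1)/p\le1$, this is at most $C\delta H^{q-1}\asymp\epsilon_n(k)$. ∎

It remains to secure regularity. Let $N_s=1+\dim s$. By Assumption 2, there are $N_s$ points of $Q_0$ at which the vectors $(1,s')'$ are linearly independent. By continuity, there are disjoint equal cubes around these points, and a constant $\lambda_1>0$, such that
$$\sum_{l=1}^{N_s}(1,s(x_l)')'(1,s(x_l)')\succeq\lambda_1I$$
whenever one point $x_l$ is taken from each cube.

Apply Lemma 5 in each cube, and let $\mathcal S^*$ be the union. Then $k\le|\mathcal S^*|\le64N_sk'$, and each group has at least $k'$ points in each cube. So $\mathcal S^*$ is $\lambda_0$-regular with $\lambda_0=\lambda_1/(64N_s)$. Each piece has equal group sizes, so $\mathbb G^{*1}-\mathbb G^{*0}$ is a convex combination of the corresponding differences for the pieces. This proves (ii). Equation (2) follows from (i), (ii) and Proposition 1. ∎

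### A.4 Proof of Proposition 3

The lower bound uses a smooth function that is proportional to the treatment indicator at most sample points.

**Lemma 6.** *Let $p\ge2$ or $q<2$, and let $0<u\le1$. There are a function $h$ and a set $\mathcal B$ of treated units, both depending on the design, such that*
$$\|h\|_q\le C,\qquad h(X_i)=un^{-q/p}D_i\mathbf 1\{i\notin\mathcal B\}\ \text{ for all }i,\qquad \mathbf E|\mathcal B|\le Cnu^{p/(q\wedge1)}.$$

*Proof.* Multiply all coordinates by $n^{1/p}$. Let $J=0$ if $q\le1$, and $J=\lfloor q\rfloor$ otherwise. Consider unit $i$, located at $x$. Let $R=R_i$ be the smaller of $1$ and the distance to its $(J+1)$th nearest neighbor. Let $y_1,\dots,y_j$, with $j\le J$, be the other points at distance less than $R$. Denote their distances by $r_1\le\dots\le r_j$.

For each $l$, take an affine function with gradient of norm $1/R$ that vanishes at $y_l$ and equals $r_l/R$ at $x$. Multiply the product of these functions by $R^q\psi((\cdot-x)/R)$. If $j\ge2$, there is a second option. Replace the first two factors by one affine function with the same gradient norm that vanishes on the line $y_1y_2$ and equals $\operatorname{dist}(x,y_1y_2)/R$ at $x$.

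Let $h_i$ be the option with the larger value at $x$, and call this value $\theta_i$. Then $\|h_i\|_q\le C$, and $h_i$ vanishes at all other sample points. We claim that
$$\Pr[\theta_i<u]\le Cu^{p/(q\wedge1)}. \tag{7}$$
After rescaling, tuples of at most $J+1$ other points have bounded joint intensity. So it suffices to bound the volume of the configurations with $\theta_i<u$. If $q\le1$, then $\theta_i=R^q$, and (7) is immediate. Let $q>1$.

- If $j=0$, then $R=\theta_i=1$.
- If $j=1$, then $\theta_i<u$ confines $y_1$ to a ball of volume $Cu^pR^{p(1-q)}$.
- If $j\ge2$, then $q\ge2$, and hence $p\ge2$. Put $U=uR^{1-q}\prod_{l\ge3}(R/r_l)$. The event $\theta_i<u$ requires both $r_1<UR/r_2$ and $\operatorname{dist}(x,y_1y_2)<U$. Compute the area of the triangle $xy_1y_2$ in two ways, and use $\|y_1-y_2\|\le2r_2$. This gives $\operatorname{dist}(y_1,xy_2)<2U$. So $y_1$ lies in a cylinder of volume $CU^pR/r_2$.

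In the last case, integrate over $y_2,\dots,y_j$ in polar coordinates, with $t_l=r_l/R$. The result is at most
$$Cu^pR^{p(j-q)}\int_{0<t_2\le\dots\le t_j\le1}t_2^{p-2}\prod_{l\ge3}t_l^{-1}\,dt=Cu^pR^{p(j-q)}(p-1)^{1-j}.$$
For each $j\ge1$ and given $R$, the volume is thus at most $Cu^pR^{p(j-q)}$. Either $R=1$, or $j=J$ and $R$ is the distance to one more point. In the second case, integration over that point contributes $C\int_0^1R^{p(J+1-q)-1}dR$, which is finite because $J+1>q$. This proves (7).

Let $\mathcal B=\{i:D_i=1,\ \theta_i<u\}$, and let $\tilde h$ be the sum of $(u/\theta_i)h_i$ over the treated $i\notin\mathcal B$. No point lies in $J+2$ of the supports. Otherwise, the unit with the largest $R_i$ among them would have $J+1$ neighbors within distance $R_i/2$. Hence $\|\tilde h\|_q\le C$. Take $h=n^{-q/p}\tilde h(n^{1/p}\,\cdot)$. ∎

*Part (i).* Apply Lemma 6 with $u=a(k/n)^{(q\wedge1)/p}$. For small $a=a(\eta)\le1$, Markov's inequality gives, with probability at least $1-\eta$,
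$$|\mathcal B|\le k/2,\qquad h(X_i)=a\,\tilde\epsilon_n(k)\,D_i\mathbf 1\{i\notin\mathcal B\}. \tag{8}$$
Take $f(\cdot,0)=h$ and $f(\cdot,1)=0$, so that $f\in\mathcal F(C)$. Every $f(X_i,D_i)$ is zero, and so $\beta^*=0$ for every regression. Every subsample with at least $k$ treated units has $|\tau^*|\ge a\tilde\epsilon_n(k)/2$.

*Part (ii).* Choose interior points of the unit cube at which interpolation by polynomials of degree at most $r$ has a unique solution. Surround them with small disjoint equal cubes $T_1,\dots,T_J$, so that the Lagrange polynomials have uniformly bounded coefficients for any choice of one node per cube. Take these cubes small enough to leave room for a further disjoint cube $T_0$ of the same size.

Pack $Q_0$ with $\asymp n$ cells of side $L=\kappa^{-1/p}$, each carrying a scaled copy of this arrangement. In each copy of $T_0$, apply Lemma 4 with $\delta=A(k/n^2)^{1/p}$. Call a cell useful if it returns a pair $(x,y)$ and each copy of $T_l$, $l\ge1$, contains an untreated point $y_l$.

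Cells are useful independently, with probability $\asymp A^pk/n$. Choose $A$ so that the expected number of useful cells is at least $2k$, and then $t_0$ so that Lemma 4 applies. With probability tending to one there are $k$ useful cells. Keep the chosen points of exactly $k$ of them.

Let $P_l$ be the Lagrange polynomials for the nodes $y_l$ of a cell. Define $w$ by averaging the following contrast over the $k$ cells:
$$Y(x)-Y(y)-\sum_l\big(P_l(x)-P_l(y)\big)Y(y_l).$$
Since $|P_l(x)-P_l(y)|\le C\delta/L\le C$, we have $\|w\|^2\le C/k$. Each treated unit has weight $1/k$. The bias is therefore the average of the same contrasts applied to $f(\cdot,0)$.

Each contrast annihilates polynomials of degree at most $r$. If $q\le1$, the sum over $l$ vanishes, and the bias is at most $C\delta^q$. If $q>1$, subtract the Taylor polynomial at $x$. The remainder is at most $CL^q$ on the cell, and its gradient is at most $CL^{q-1}$. So the bias is at most $C\delta L^{q-1}$. In both cases the bound is $\asymp\tilde\epsilon_n(k)$.

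It remains to obtain $w$ from a regression. The $X_i$ are almost surely distinct, so we may define $s(X_i)=D_i-w_i/\|w\|^2$. We omit $s$ if it is constant on the subsample. Since $\sum_iw_i=0$ and $\sum_iw_iD_i=1$, the vector $w$ is orthogonal to the constant and to $s$. The residual of $D$ on these regressors is therefore $w/\|w\|^2$. The Frisch–Waugh theorem gives $\hat\beta^*=\sum_iw_iY_i$. ∎

### A.5 Proof of Proposition 4

*Part (i).* By (3),
$$w_i=\frac{2D_i-1}{|\mathcal S^{*D_i}|}-\frac{\Delta'V^{-1}\tilde s_i}{|\mathcal S^*|}.$$
Hence $\|w\|^2\le C/|\mathcal S^*|$ on regular subsamples. Also $\|w\|^2\ge1/|\mathcal S^*|$, because $\sum_iw_iD_i=1$.

Let $k=\lfloor t_0K_n\rfloor$. Substitution shows that $\epsilon_n(k)\lesssim K_n^{-1/2}$, and that $\epsilon_n(k)\asymp K_n^{-1/2}$ if $q<p/2$. The upper bound follows from (2). If $q\ge p/2$, the lower bound follows from $\|w\|\ge n^{-1/2}$. If $q<p/2$, subsamples of fewer than $k$ units have $\|w\|\ge k^{-1/2}$, and the remaining regular ones have $b\gtrsim K_n^{-1/2}$ by (2).

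*Part (ii).* Apply Proposition 3(ii) with $k=\lfloor t_0\tilde K_n\rfloor$, for which $\tilde\epsilon_n(k)\lesssim\tilde K_n^{-1/2}$.

*Part (iii).* We construct an alternative $f\in\mathcal F(m)$ that has a constant treatment effect $\tau_0\gtrsim\tilde K_n^{-1/2}$ and satisfies $\sum_if(X_i,D_i)^2\le\sigma^2$.

If $q\ge p/2$, take $f(x,d)=(m\wedge\sigma)n^{-1/2}d$.

If $q<p/2$, the hypothesis of Lemma 6 holds. The derivation of (8) does not require $k$ to be an integer. Use it with $k=\tilde K_n\le n$, for which $\tilde\epsilon_n(k)=k^{-1/2}$. Take
$$f(x,d)=a_1\big(ak^{-1/2}d-h(x)\big),$$
where the constant $a_1\le\sigma$ is small enough that $f\in\mathcal F(m)$. The effect is $\tau_0=a_1ak^{-1/2}$. The mean $f(X_i,D_i)$ equals $\tau_0$ on $\mathcal B$ and zero elsewhere, so the sum of squares is at most $\sigma^2$.

By Pinsker's inequality, the conditional laws of the outcomes under this $f$ and under $f=0$ are within total variation distance $1/2$. For every subsample, $\tau^*$ equals $\tau_0$ under the first law and zero under the second. Under $f=0$, a valid interval thus contains both $0$ and $\tau_0$ with probability at least $1-0.05-0.05-0.5=0.4$. Its expected length is at least $0.4\,\tau_0$. ∎
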